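# When Is the Infomax Searcher Optimal? Greedy Active Sequential Hypothesis Testing with Application to Oddball Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—Vaidhiyan, Arun and Sundaresan derived a "neuronal metric" for oddball search from Chernoff's randomized *Procedure A*. Models of gaze often use a simpler rule, infomax, which looks wherever the next observation is most informative. We ask what the neuronal metric of infomax is. Consider $W\ge4$ locations and two images with known response laws whose log-likelihood ratios have finite variance. Let $\rho\ge1$ be the ratio of the two relative entropies between these laws. For $\rho\neq W-1$, we find the mean delay of infomax up to an additive constant as the error probability, of order $1/L$, vanishes. If $\rho<W-1$, infomax is within a constant of the best policy, while *Procedure A* loses at least order $\sqrt{\log L}$. If $\rho>W-1$, infomax loses a constant factor under every hypothesis: it ignores the oddball when it should look at it, and looks at it when it should not. With six locations and independent Poisson neurons, the first case holds whenever each neuron's two rates are within a factor of 360. We also show that greedy reduction of a different entropy is asymptotically optimal, for all moments of the delay, in every problem with finitely many actions, finitely many distinguishable hypotheses, and log-likelihood ratios of finite variance.**

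## I. Introduction

In the experiments of Sripati and Olson [1], a subject views six images, five of them identical, and reports the side on which the odd one lies. The speed of this search is well predicted by neuronal responses to the two images.

Vaidhiyan, Arun and Sundaresan [2] treated the task as an active sequential hypothesis testing (ASHT) problem. Their searcher views one of $W$ locations in each time slot, and receives a response with density $f_1$ or $f_2$ according to the image there. It must determine where the oddball is and which image it is. For an error probability of order $1/L$, the least mean delay is asymptotic to $\log L$ divided by a "neuronal metric". This is an explicit function of
$$d_1=D(f_1\|f_2),\qquad d_2=D(f_2\|f_1).$$

The policy behind the metric is Chernoff's *Procedure A* [3], which draws each fixation at random from the solution of a matrix game. Models of eye movements more often use *infomax*, which chooses the fixation that most reduces the expected entropy of the belief [4], [5]. What is the neuronal metric of infomax?

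The formula in [2] has two branches. If the oddball is the first image and $d_2>(W-1)d_1$, the optimal searcher stops looking at the oddball and confirms it by elimination. Otherwise it keeps returning to the oddball. We shall see that infomax has the same two behaviours and the same threshold $W-1$, but applies the threshold to the reciprocal ratio.

*a) Prior Work:* Greedy reduction of uncertainty goes back to Lindley [6], DeGroot [7], and Box and Hill [8]. That myopic rules can miss Chernoff's rate is an old observation; see [9]. Chen et al. [10] proved multiplicative approximation guarantees for infomax. Ahmad and Yu [11] compared it numerically with the Bayes-optimal policy in a three-location search. Reddy et al. [12] gave an asymptotic calculation for a related rule in a two-armed bandit.

Asymptotically optimal deterministic policies are known for particular classes of problems. Examples are the extrinsic Jensen–Shannon rule of Naghshvar and Javidi [13] and the policy of Cohen and Zhao [14] for an anomaly of known identity. Kartik et al. [15] greedily reduce a sum of small powers of likelihood ratios, with the power tuned to the horizon. Our entropy in Section II builds on their idea, but its effective power shrinks automatically as evidence accumulates.

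Second-order terms of the delay were studied by Keener [16] and by Lalley and Lorden [17], using specially constructed policies. For the search problem of [2], the published delay results we know of, including [18], are of first order and do not cover infomax.

*b) Our contribution:* Throughout, the response laws are known and the log-likelihood ratios have finite variance. For $W\ge4$, Theorem 3.1 gives the mean delay, up to an additive constant, of every rule that scores locations by a concave function of their posterior with finite end slopes. One critical ratio of the slopes is excluded. This yields the dichotomy for infomax stated in the abstract. It also yields, for every image pair, a simple rule with bounded excess delay. Proposition 3.3 shows that *Procedure A* never has bounded excess in this problem.

The failures of infomax come from Shannon's entropy and not from greediness. Theorem 2.2 gives one fixed entropy whose greedy rule is asymptotically optimal in every finite ASHT problem with distinguishable hypotheses. The rule needs no randomization, no forced exploration, no solution of a game, and no knowledge of $L$.

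*c) Organization:* Section II treats the general problem. Sections II-A to II-D fix the model and recall the lower bound, Section II-E gives the optimal greedy rule, and Section II-F proves an exponential bound needed later. Section III treats visual search and ends with Poisson neurons.

## II. The ASHT Problem

### A. Basic Notation

There are $M\ge2$ hypotheses $H_1,\dots,H_M$ and a finite set of actions. Given $H_i$, the past, and the action $a$, the next observation has density $q_i^a$. The posterior after $n$ slots is $p(n)$, and the prior $p(0)$ has positive entries. We write $P_i,E_i$ for probability and expectation under $H_i$, and $P,E$ for their averages over the prior.

The *leader* is a hypothesis of largest posterior. Action $a$ *separates* $H_i$ and $H_j$ if $q_i^a\ne q_j^a$. Put
$$D_i=\max_\lambda\min_{j\ne i}\sum_a\lambda(a)D(q_i^a\|q_j^a),\tag{1}$$
where $\lambda$ ranges over distributions on actions, and let $\lambda_i$ be a maximizer. *Procedure A* draws its action from $\lambda_i$ when $H_i$ leads.

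For a concave function $U$ on the simplex, the *gain* of an action is
$$\Gamma_a(p)=U(p)-E\big[U(p(n+1))\mid p(n)=p,\ \text{action }a\big].$$
The *$U$-greedy rule* chooses an action of largest gain, with ties broken in any fixed way. Infomax is the greedy rule for Shannon's entropy.

Our sampling rules do not depend on $L$, so we may let them run forever. Put $\ell=\log L$, with $L$ large, and
$$\tau^i=\inf\{n:p_i(n)\ge L/(1+L)\},\qquad\tau=\min_i\tau^i.$$
The associated policy stops at $\tau$ and declares the leader. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, may depend on the model and the rule, but not on $L$.

### B. Assumptions

(I) Under $q_i^a$, the variable $\log(q_i^a/q_j^a)$ has a finite second moment, for all $i,j,a$.

(II) Every two hypotheses are separated by some action.

The first assumption is that of [2]. The second is equivalent to $\min_iD_i>0$, and is weaker than the second assumption of [2].

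### C. Performance Criterion

The stopping rule above errs with probability at most $1/(1+L)$ under $P$. Hence it errs with probability at most $1/(p_i(0)L)$ under $P_i$. Let $\Delta_L$ be the class of all policies, with arbitrary stopping rules, that meet these conditional tolerances.

A rule is *asymptotically optimal* if $E_i[(\tau/\ell)^m]\to D_i^{-m}$ for all $i$ and all $m\ge1$. It has *bounded excess* if $E_i[\tau]\le\ell/D_i+O(1)$ for all $i$.

### D. Lower Bound

These definitions rest on the following standard bound.

*Proposition 2.1:* Assume (I) and (II). The delay of any policy in $\Delta_L$ has mean at least $\ell/D_i-C$ under $H_i$. Its $m$th moment, for $m\ge1$, is at least $(1-o(1))(\ell/D_i)^m$.

*Proof:* Let $N_a$ count the uses of action $a$, and let $F$ be the event that $H_i$ is declared. We may assume the mean delay is finite. Data processing [19, Lem. 1] gives, for every $j\ne i$,
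$$\sum_aE_i[N_a]D(q_i^a\|q_j^a)\ge P_i(F)\log\frac1{P_j(F)}-\log2\ge\ell-C.$$
Take $\lambda(a)$ proportional to $E_i[N_a]$ in (1). Jensen's inequality gives the higher moments. ■

### E. Achievability: A Greedy Rule

Define
$$U_*(p)=\sum_j\phi(p_j),\qquad\phi(t)=\exp\big(-\sqrt{\log(e/t)}\big),\qquad\phi(0)=0.$$

*Theorem 2.2:* Assume (I) and (II). The $U_*$-greedy rule is asymptotically optimal, and for every $i$,
$$E_i[\tau]\le\ell/D_i+O(\sqrt\ell).$$

Write $g(z)=\phi(e^{-z})=e^{-\omega}$, where $\omega=\sqrt{1+z}$ and $z\ge0$. Then
$$g'=-\frac g{2\omega},\qquad g''=\frac{(\omega+1)g}{4\omega^3}\le\frac g{2\omega^2}.$$
Since $t^2\phi''(t)=g''+g'<0$ for $0<t<1$, the function $\phi$ is strictly concave. It is increasing, and $t/e\le\phi(t)\le1/e$.

Put $V_i=\sum_{j\ne i}\phi(p_j)$ and $\theta_i=-\log V_i$.

*Lemma 2.3:* There are $C$ and $\theta_0\ge1$ with the following property. Put $\delta_i=D_i/(2\theta_i)-C/\theta_i^2$. Whenever $\theta_i\ge\theta_0$, we have $\delta_i\ge D_i/(4\theta_i)$ and
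$$\max_a\Gamma_a(p)\ge\delta_iV_i.\tag{2}$$
Moreover, under the greedy action,
$$E_i[V_i(n+1)\mid\text{past}]\le(1-\delta_i)V_i(n).\tag{3}$$

*Proof:* Write $\theta=\theta_i$ and $\omega_j=\sqrt{\log(e/p_j)}$. For $j\ne i$ we have $\omega_j\ge\theta$, so
$$1-p_i\le Me^{1-\theta^2}\le CV_i/\theta^2.\tag{4}$$

Fix an action and omit its superscript. Let $\bar q=\sum_kp_kq_k$. An observation changes $z_j=-\log p_j$ to $z_j+\xi_j$, where $\xi_j=\log(\bar q/q_j)$. Write $\xi_j^-=\max(-\xi_j,0)$. For $z$ between $z_j$ and $z_j+\xi_j$,
$$g(z)\le g(z_j)e^{\xi_j^-/2},\qquad\frac{1+z_j}{1+z}\le1+\xi_j^-\le2e^{\xi_j^-/2}.$$
Taylor's formula therefore gives
$$g(z_j+\xi_j)\le g(z_j)\Big(1-\frac{\xi_j}{2\omega_j}+\frac{\xi_j^2e^{\xi_j^-}}{2\omega_j^2}\Big).$$

We integrate this against $\bar q$. Since $|\xi_j|\le\max_k|\log(q_k/q_j)|$, assumption (I) gives
$$\int\xi_j^2e^{\xi_j^-}\bar q\le\int\xi_j^2(\bar q+q_j)\le C.$$
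For the linear term, use $\sum_kp_kD(q_k\|\bar q)\le\sum_kp_kD(q_k\|q_i)$ to get
$$\int\xi_j\bar q=\sum_kp_k\big[D(q_k\|q_j)-D(q_k\|\bar q)\big]\ge D(q_i\|q_j)-C(1-p_i).$$

The term $\phi(p_i)$ contributes a nonnegative amount to the gain. Averaging over actions with weights $\lambda_i$, and using (4), gives
$$\max_a\Gamma_a(p)\ge V_i\Big(\frac{D_i}2\sum_{j\ne i}\frac{e^{\theta-\omega_j}}{\omega_j}-\frac C{\theta^2}\Big).$$
The weights $e^{\theta-\omega_j}$, $j\ne i$, form a probability vector. Its entropy is $\sum_{j\ne i}e^{\theta-\omega_j}(\omega_j-\theta)\le\log M$. By Jensen's inequality, the sum in the display is at least $1/(\theta+\log M)$. This proves (2).

The term $\phi(p_i)$ contributes at most $(1-p_i)/e$ to the gain, because $t/e\le\phi(t)\le1/e$. Also $q_i\le\bar q/p_i$. So the left side of (3) is at most
$$\frac{V_i-\max_a\Gamma_a(p)+1-p_i}{p_i}.$$
By (4), this gives (3) after enlarging $C$ and then $\theta_0$. ■

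*Lemma 2.4:* Let $V_*=\min_iV_i$, which is attained by the leader. Under the $U_*$-greedy rule, $E[V_*(n)]\le Ce^{-c\sqrt n}$.

*Proof:* Put $R=U_*-1/e$. For $t\le1/2$, concavity gives $\phi(t)\ge2t\phi(1/2)$, and hence $t/e\le0.7\phi(t)$. It follows that $0.3V_*\le R\le V_*$.

The function $h(v)=v/\log(M/v)$ is increasing and convex on $[0,M/e]$. We claim that $\max_a\Gamma_a\ge c\,h(R)$. Where $V_*\le e^{-\theta_0}$, this follows from (2). The set where $V_*\ge e^{-\theta_0}$ is compact and contains no vertex of the simplex. On it, $\max_a\Gamma_a$ is continuous, and it is positive by (II) and strict concavity. This proves the claim.

By Jensen's inequality, $v_n=E[R(n)]$ satisfies $v_{n+1}\le v_n-c\,h(v_n)$. Thus $l_n=\log(M/v_n)$ satisfies $l_{n+1}\ge l_n+c/l_n$, and so $l_n^2\ge2cn$. ■

*Proof of Theorem 2.2:* Given the past, the leader is wrong with probability $1-\max_kp_k\le eV_*$. Lemma 2.4 and Markov's inequality therefore give
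$$P_i(\theta_i(n)<\theta_0)\le Ce^{-c\sqrt n},\qquad P_i(\tau^i>n)\le Ce^{\sqrt\ell-c\sqrt n}.\tag{5}$$
For the second bound, note that before $\tau^i$ some $j\ne i$ has $z_j\le\ell+C$, so that $V_i\ge e^{-\sqrt{\ell+C}}$. In particular, every moment of $\tau^i/\ell$ stays bounded.

Let $F(\theta)=\theta_+^2+\kappa\theta_+$, where $\kappa$ is a large constant and $\theta_+=\max(\theta,0)$. Suppose $\theta_i\ge\theta_0$. By (3) and Jensen's inequality, $\theta_i$ has conditional drift at least $\delta_i$. Since $F$ is increasing and convex, $F(\theta_i)$ has drift at least $(2\theta_i+\kappa)\delta_i\ge D_i$. When $\theta_i<\theta_0$, its drift is at least $-F(\theta_0)$. Summing the drifts and using (5), we get, for $\nu=\min(\tau^i,n)$,
$$D_iE_i[\nu]\le E_i[F(\theta_i(\nu))]+C.$$

One observation raises each $z_j$ by at most a variable with bounded conditional second moment. The largest such variable up to $\tau^i$ has mean at most $(CE_i[\tau^i])^{1/2}=O(\sqrt\ell)$. Since $(\theta_i)_+^2\le1+\min_{j\ne i}z_j$, the right side above is at most $\ell+O(\sqrt\ell)$. Letting $n\to\infty$ proves the bound on the mean.

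By the martingale strong law and (1), the smallest log-likelihood ratio of $H_i$ against an alternative is at most $D_in+o(n)$ almost surely. Hence $\liminf\tau^i/\ell\ge1/D_i$. With the bound on the mean, this gives $\tau^i/\ell\to1/D_i$ in probability. Finally, $\tau\le\tau^i$ and $P_i(\tau\ne\tau^i)\to0$, so the bounded moments give convergence of all moments of $\tau/\ell$. ■

### F. An Exponential Bound

Let $S_i=(1-p_i)/p_i$ denote the odds against $H_i$.

*Lemma 2.5:* Suppose that in every slot, with conditional probability at least $c$, the action separates the leader from some hypothesis whose posterior is at least $c$ times the second largest posterior. Then there is $\gamma>0$ with the following property. For each $\eta\in(0,1)$, there is a random time $T_0$, not depending on $L$ and with an exponential tail under $P_i$, such that
$$S_i(n)\le\eta e^{-\gamma n}\quad\text{for all }n\ge T_0.$$
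Consequently $\tau^i\le T_0+1+\ell/\gamma$ and $E_i[\tau^i-\tau]\to0$.

*Proof:* Let $B=\sum_{j<k}\sqrt{p_jp_k}$. Under $P$, action $a$ multiplies the conditional mean of the $(j,k)$ term by $\int\sqrt{q_j^aq_k^a}\le1$. The inequality is strict if $a$ separates the pair. With probability at least $c$, a separated pair carries a fixed fraction of $B$. So $E[B(n)]\le Ce^{-\gamma n}$ for some $\gamma>0$, and
$$E_i\Big[\sqrt{S_i(n)}\Big]\le E[B(n)]/p_i(0)\le Ce^{-\gamma n}.$$
Thus $P_i(S_i(n)>\eta e^{-\gamma n})\le C\eta^{-1/2}e^{-\gamma n/2}$, and a union bound gives $T_0$. The last assertion follows from Cauchy–Schwarz, since $\tau\ne\tau^i$ only on an error. ■

*Procedure A* meets the hypothesis of the lemma. Indeed, $D_k>0$ forces $\lambda_k$ to separate $H_k$ from each alternative with positive probability.

## III. An Application to Visual Search

We now take the model of [2], with $W\ge4$ locations and $2W$ equally likely hypotheses. For $i\le W$, hypothesis $H_i$ puts image $I_1$ at location $i$ and $I_2$ everywhere else. Hypothesis $H_{W+i}$ exchanges the two images. An action is a location, and viewing $I_k$ gives an observation with density $f_k$. We assume $f_1\ne f_2$ and (I), so that (II) holds too.

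Statements below are for $i\le W$. For $i>W$, exchange the indices 1 and 2. Put
$$D_{\rm look}=\frac{(W-2)d_1d_2}{(W-1)d_1+(W-3)d_2},\qquad D_{\rm avoid}=\frac{d_2}{W-1}.$$
Theorem 3.1 of [2] states that $D_i=\max(D_{\rm look},D_{\rm avoid})$. To see this, symmetrize (1) over the distractors. Then $1/D_i$ is the minimum of $x/d_1+(W-1)y/d_2$ over $x\ge0$, $x+y\ge1$, $(W-2)y\ge1$. This region has the two vertices
$$\Big(\frac{W-3}{W-2},\frac1{W-2}\Big)\quad\text{and}\quad(0,1).\tag{6}$$
They give $D_{\rm look}$ and $D_{\rm avoid}$ respectively. The latter is strictly larger exactly when $d_2>(W-1)d_1$.

Let $\pi_k$ be the posterior probability that location $k$ shows $I_1$. A *saliency rule* views a location that maximizes $\psi(\pi_k)$. Here $\psi$ is concave on $[0,1]$, vanishes at both ends, and has finite positive end slopes
$$s_1=\psi'(0),\qquad s_2=-\psi'(1).$$

Infomax is a saliency rule. Writing $f^\pi=\pi f_1+(1-\pi)f_2$, its score is the mutual information
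$$J(\pi)=\pi D(f_1\|f^\pi)+(1-\pi)D(f_2\|f^\pi).$$
We have $D(f_1\|f^\pi)\le J(\pi)/\pi\le d_1$. Lower semicontinuity of relative entropy then gives $s_1=d_1$, and likewise $s_2=d_2$. The Box–Hill criterion [8] is also a saliency rule, with $\psi(\pi)=(d_1+d_2)\pi(1-\pi)$.

*Theorem 3.1:* Let $W\ge4$ and $i\le W$, and assume (I). Consider a saliency rule with $s_1\ne(W-1)s_2$, and put
$$G=\begin{cases}D_{\rm look}&\text{if }s_1<(W-1)s_2,\\ D_{\rm avoid}&\text{if }s_1>(W-1)s_2.\end{cases}$$
Then
$$E_i[\tau]=\frac{\log L}{G}+O(1),\qquad E_i\Big[\Big(\frac\tau{\log L}\Big)^m\Big]\to G^{-m}\quad(m\ge1).$$
In the first case, a positive limiting fraction of the time is spent on the oddball. In the second, the expected number of slots spent on it stays bounded.

For infomax, the comparison with the optimum is as follows.

| $d_1/d_2$ | Optimal speed | Infomax speed |
|---|---|---|
| below $1/(W-1)$ | $D_{\rm avoid}$ | $D_{\rm look}$ |
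| strictly between $1/(W-1)$ and $W-1$ | $D_{\rm look}$ | $D_{\rm look}$ |
| above $W-1$ | $D_{\rm look}$ | $D_{\rm avoid}$ |

*Corollary 3.2:* Let $W\ge4$, assume (I), and put $\rho=\max(d_1/d_2,d_2/d_1)$.

1) If $\rho<W-1$, infomax is asymptotically optimal and has bounded excess.

2) If $\rho>W-1$, infomax is suboptimal under every hypothesis. Suppose that $d_1>d_2$. Its mean delay exceeds the optimum by the limiting factors
$$\frac{(W-1)(W-2)\rho}{(W-1)\rho+W-3}\quad\text{and}\quad\frac{(W-3)\rho+W-1}{(W-1)(W-2)}$$
when the oddball is $I_1$ and $I_2$ respectively.

3) The mirrored rule $\psi(\pi)=J(1-\pi)$ has bounded excess whenever $\rho\ne W-1$. The Box–Hill rule has bounded excess exactly when $\rho\le W-1$.

*Proof:* Apply Theorem 3.1 to both identities of the oddball. The slopes $(s_1,s_2)$ are $(d_1,d_2)$ for infomax, $(d_2,d_1)$ for the mirrored rule, and equal for the Box–Hill rule. ■

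The reversal has a simple cause. Viewing a distractor builds evidence at rate $d_2$. Infomax values that view by the evidence it would bring *if the leader were wrong about that location*, and this accrues at rate $d_1$.

*Proposition 3.3:* Let $W\ge4$ and assume (I). *Procedure A*, with the mixed actions of [2], satisfies $E_i[\tau]\ge\ell/D_i+c\sqrt\ell$ for all large $L$.

We now prove Theorem 3.1 and Proposition 3.3. By symmetry, take $H_1$ to be true.

Let $x$ be the sum of $\log(f_1/f_2)$ over the observations made at location 1. For $j\ge2$, let $y_j$ be the sum of $\log(f_2/f_1)$ over those made at location $j$. We may generate each location's observations in advance. Then $x$ and the $y_j$ are the current positions of independent random walks, with mean steps $d_1$ and $d_2$. Each walk advances only when its location is viewed.

The odds of $H_j$, $H_{W+j}$ and $H_{W+1}$ against $H_1$ are respectively
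$$u_j=e^{-x-y_j},\qquad v_j=\exp\Big(-\sum_{k\ne1,j}y_k\Big),\qquad w=u_jv_j,$$
where $w$ is the same for every $j\ge2$. Write $S=S_1=\sum_j(u_j+v_j)+w$. Then $\tau^1$ is the first time that $S\le1/L$, and
$$1-\pi_1=\frac{\sum_ju_j+w}{1+S},\qquad\pi_j=\frac{u_j+\sum_{k\ne1,j}v_k+w}{1+S}.\tag{7}$$

*Lemma 3.4:* There are $\eta,\epsilon\in(0,1/2)$ such that a saliency rule obeys the following whenever $S\le\eta$.

1) If it views a distractor, it views one with the smallest $y_j$.

2) If it views the oddball, then $x\le(W-3)\max_jy_j+C$.

3) If $s_1>(W-1)s_2$, it does not view the oddball.

4) If $s_1<(W-1)s_2$, it views the oddball whenever $\max_jy_j-\min_jy_j\le\epsilon$ and $\sum_jv_j\le\epsilon S$.

*Proof:* The quantities in (7) are at most $\eta$. So, up to factors tending to 1 as $\eta\to0$, the oddball scores $s_2(1-\pi_1)$ and distractor $j$ scores $s_1\pi_j$. Let $j_0$ minimize $y_j$, and put $u=u_{j_0}=\max_ju_j$. Note that $w\le\eta u$.

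1) Among distractors, $\pi_j$ varies only through $u_j-v_j$, which is strictly decreasing in $y_j$. Also $\psi$ is strictly increasing near 0.

2) If the oddball is chosen, then $Wu\ge\sum_ju_j+w\ge c\,v_k$ for any distractor $k\ne j_0$. Now use $u=e^{-x-y_{j_0}}$ and $v_k\ge\exp(-y_{j_0}-(W-3)\max_jy_j)$.

3) By (7), $1-\pi_1\le(W-1)\pi_{j_0}$.

4) Here $S\le Wu+\epsilon S$, so $S\le2Wu$. For every distractor $j$, (7) gives
$$\frac{1-\pi_1}{\pi_j}\ge\frac{(W-1)e^{-\epsilon}}{1+2W\epsilon+\eta}.$$
For small $\epsilon$ and $\eta$, this exceeds $s_1/s_2$ by a fixed margin. ■

Part 4 forces a look at the oddball only when the distractors are nearly tied. We must show that such a tie comes soon enough.

We use three classical facts about a random walk $s(k)$ that starts at 0 and has mean step $\mu>0$ and finite variance. Let $O(t)$ be its overshoot on first entering $[t,\infty)$. Call $t$ *admissible* if it is a multiple of the span of the walk. For a nonarithmetic walk, every $t$ is admissible.

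- (F1) $\sup_{t\ge0}E[O(t)]<\infty$ [20].
- (F2) $Q=\sup_k(|s(k)-\mu k|-\mu k/2)$ has finite mean [21].
- (F3) For each $\epsilon>0$, $P(O(t)\le\epsilon)$ has a positive limit as $t\to\infty$ through admissible values. This is the renewal theorem for the ladder heights [22].

*Lemma 3.5:* Let $t\ge0$ be a constant. Let $N$ and $\Delta\ge0$ be random variables, depending on the walk in any way, such that $s(k)\le t+\Delta$ for all $k<N$. Then
$$E\Big[\max_{k\le N}(s(k)-t)_+\Big]\le C(1+E[\Delta]),$$
where $C$ depends only on the law of a step.

*Proof:* Let $\nu$ be the first entrance time to $[t,\infty)$. Let $Q$ be the variable in (F2) for the walk $s(\nu+k)-s(\nu)$. If $\nu+k<N$, then $\mu k/2-Q\le\Delta$. Hence $N-\nu\le1+2(\Delta+Q)/\mu$. The maximum in the statement is therefore at most $O(t)+3\mu/2+3\Delta+4Q$. Apply (F1) and (F2). ■

Call a level $t$ *aligned* if all $W-1$ distractor walks have overshoot at most $\epsilon$ at $t$. This depends only on the walks, not on the order in which they are advanced. The next lemma uses the familiar method of successive trials for coupling renewal processes.

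*Lemma 3.6:* For every admissible $t_1>0$ there is a random aligned level $t\ge t_1$ with $E[t-t_1]\le C$, where $C$ does not depend on $t_1$.

*Proof:* By (F3), choose $\beta>0$ and an admissible $t_0>0$ such that $P(O(t)\le\epsilon)\ge\beta$ for all admissible $t\ge t_0$. Define
$$t_{r+1}=t_r+\max_jO_j(t_r)+t_0,$$
where $O_j$ is the overshoot of walk $j$. Let $\mathcal G_r$ record each walk up to its first entrance to $[t_r,\infty)$, and let $\mathcal G_0$ be trivial.

At these entrance times, each walk lies below $t_{r+1}$ by an admissible distance of at least $t_0$. Given $\mathcal G_r$, the level $t_{r+1}$ is therefore aligned with probability at least $\beta^{W-1}$. Also $E[t_{r+1}-t_r\mid\mathcal G_{r-1}]\le C$ by (F1).

Let $\nu$ be the first $r$ for which $t_r$ is aligned. Since $\{\nu\ge r\}\in\mathcal G_{r-1}$,
$$E[t_\nu-t_1]\le\sum_{r\ge1}E[t_{r+1}-t_r;\ \nu\ge r]\le CE[\nu]\le C(1+\beta^{1-W}).\qquad■$$

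*Proof of Theorem 3.1:* The score $\psi(\pi)$ lies between two positive multiples of $\min(\pi,1-\pi)$. The two likeliest hypotheses differ at some location. So, at the chosen location, $\min(\pi,1-\pi)$ is at least a constant times the second largest posterior. The hypotheses that differ from the leader there have at least this total mass. Hence Lemma 2.5 applies, and it suffices to study $\tau^1$.

Take $T_0$ from Lemma 2.5, with $\eta$ from Lemma 3.4. Let $Q$ be the largest of the variables (F2) for the $W$ walks. Then
$$|x(n)|,\ |y_j(n)|\le bn+Q,\qquad b=\tfrac32\max(d_1,d_2).\tag{8}$$
Put $\xi=bT_0+Q$. This variable is integrable, does not depend on $L$, and bounds all positions up to time $T_0$.

Let $(x^*,y^*)$ be $\ell$ times the first vertex in (6) if $s_1<(W-1)s_2$, and $\ell$ times the second vertex otherwise. We shall prove that
$$E_1|x(\tau^1)-x^*|=O(1),\qquad E_1|y_j(\tau^1)-y^*|=O(1).\tag{9}$$

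*Case $s_1<(W-1)s_2$.* Choose an admissible $t_1=y^*+O(1)$, with $t_1>y^*$, such that
$$(W-1)e^{-(W-2)t_1}\le\epsilon/L.$$
Let $t\ge t_1$ be the aligned level of Lemma 3.6.

Suppose first that $\xi<y^*$, so that no distractor walk reaches $t$ by time $T_0$. By Lemma 3.4(1), a walk that enters $[t,\infty)$ then waits until all the others have entered it. At that moment every $y_j$ lies in $[t,t+\epsilon]$, and so $\sum_jv_j\le\epsilon/L$.

Before $\tau^1$ we have $S>1/L$, so Lemma 3.4(4) now selects the oddball. Viewing the oddball changes neither the $y_j$ nor the $v_j$. Hence the oddball is selected in every remaining slot up to $\tau^1$. Thus no distractor is viewed from a position at or above $t$ before $\tau^1$.

Suppose instead that $\xi\ge y^*$. Then $\ell\le(W-2)\xi$. By Lemma 2.5 and (8), all positions up to $\tau^1$ are at most $C(1+\xi)$.

In both situations, distractors are viewed only from positions at most $y^*+\Delta$, where $\Delta=t-y^*+C(1+\xi)$ has bounded mean. By Lemma 3.5,
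$$\Delta'=\max_j\max_{n\le\tau^1}(y_j(n)-y^*)_+$$
has bounded mean.

By Lemma 3.4(2), the oddball is viewed only from positions at most $x^*+(W-3)\Delta'+\xi+C$. Lemma 3.5 then gives $E_1[(x(\tau^1)-x^*)_+]=O(1)$.

At time $\tau^1$, every $u_j$ and $v_j$ is at most $1/L$. This forces $x\ge x^*-\Delta'$ and $y_j\ge y^*-(W-3)\Delta'$, which proves (9).

*Case $s_1>(W-1)s_2$.* By Lemma 3.4(3), the oddball is not viewed from time $T_0$ on, so $|x|\le\xi$ throughout. Suppose that a distractor is viewed from a position $y\ge0$, at a time in $[T_0,\tau^1)$. It has the smallest position, so
$$1/L<S\le We^{\xi-y}+(W-1)e^{-(W-2)y}\le2We^{\xi-y}.$$
Thus distractors are viewed only from positions at most $\ell+\xi+\log(2W)$. Lemma 3.5 gives $E_1[(y_j(\tau^1)-\ell)_+]=O(1)$. At $\tau^1$, the bound $u_j\le1/L$ gives $y_j\ge\ell-\xi$. This proves (9) again.

*Conclusion.* Let $N_k$ count the views of location $k$ up to $\tau^1$. Wald's identity and (9) give
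$$E_1[N_1]=\frac{x^*}{d_1}+O(1),\qquad E_1[N_j]=\frac{y^*}{d_2}+O(1).$$
Their sum over locations is $\ell/G+O(1)$. By (9) and the strong law for each walk, every $N_k/\ell$ converges in probability to the corresponding constant. Finally, $\tau^1\le T_0+1+\ell/\gamma$ bounds every moment of $\tau^1/\ell$, so all moments converge. ■

*Proof of Proposition 3.3:* By Lemma 2.5, $H_1$ leads from a time $T_0$ of finite mean onward. While it leads, actions are drawn from $\lambda_1$, which treats all distractors alike. The log-likelihood ratios $x+y_2$ and $x+y_3$ then both have drift $D_1$.

From $T_0$ on, each log-likelihood ratio differs from a random walk by a fixed random variable, so $\tau^1/\ell\to1/D_1$ almost surely. In the same way, $y_2-y_3$ differs from a centered random walk of positive variance by a fixed random variable. By Anscombe's theorem [22], $(y_2-y_3)(\tau^1)/\sqrt\ell$ has a nondegenerate normal limit.

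At $\tau^1$ we have $x+\min(y_2,y_3)\ge\ell$. Optional stopping gives, with all positions taken at $\tau^1$,
$$D_1E_1[\tau^1]+C\ge E_1\Big[x+\frac{y_2+y_3}2\Big]\ge\ell+\frac12E_1|y_2-y_3|\ge\ell+c\sqrt\ell.$$
By Lemma 2.5, we may replace $\tau^1$ by $\tau$. ■

*d) Poisson Neurons:* Suppose, as in [2], that each observation consists of independent Poisson spike trains over a slot of length $T$. Let neuron $k$ fire at positive rates $R_1(k)$ and $R_2(k)$ for the two images, and put $r_k=R_1(k)/R_2(k)$. Then (I) holds, and
$$(W-1)d_2-d_1=T\sum_kR_2(k)(r_k+W-1)F_W(r_k),$$
where
$$F_W(r)=\frac{W(r-1)}{r+W-1}-\log r.$$

We have $F_W(1)=0$ and
$$F_W'(r)=-\frac{(r-1)\big(r-(W-1)^2\big)}{r(r+W-1)^2}.$$
So $F_W$ has exactly one further zero $\bar r_W$. It is positive on $(0,1)\cup(1,\bar r_W)$ and negative beyond $\bar r_W$. Applying this in both directions shows that $\rho<W-1$ whenever all $r_k$ lie strictly between $1/\bar r_W$ and $\bar r_W$, and not all equal 1.

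Since $F_6(360)>0>F_6(370)$, we have $360<\bar r_6<370$. In the six-location display of [1], infomax therefore attains the neuronal metric of [2] for any population whose rate ratios lie in $[1/360,360]$. It does so with a smaller mean delay than *Procedure A* for all large $L$.

Beyond the threshold, a more distinct image pair can slow infomax down. Take one neuron, fix $R_1$, and lower $R_2$ through $R_1/\bar r_W$. Both relative entropies increase. Yet the speed of infomax for the oddball $I_1$ drops abruptly by the factor $(W-1)^2/(W+1)$, which is $25/7$ for six locations.

We have not determined the speed of infomax at $\rho=W-1$. Our additive constants depend on $W$ and on the image pair, and we have not examined the recordings of [1].
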